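# A Majority-Counting Proof of Rolling-Window Consistency for the Jump Spike Pressure Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chauhan & Xu, the rolling-window consistency of the *Jump Spike Pressure Index* (JSPI). One count shows that, in every window, each of four inequalities on the noise is satisfied by a jump-free majority of the indices. Two of these majorities locate the rolling median and the other two locate the rolling scale. Recovery of the jump mask and the rate for JSPI then follow from one identity. We obtain all the original conclusions at the original rates, with explicit constants and no independence assumption. The original proof relies on two conventions absent from its printed statement, concerning boundary windows and the separation margin. We adopt the same two, and show by example that the statement is false if either is dropped.

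## 1 Introduction

A fixed predictor of limit order book movements can be adjusted at test time using the jumps visible in its input. Chauhan & Xu do this with JSPI, a signed sum of the price residuals that are large relative to a rolling median absolute deviation (MAD). The detection rule is a rolling variant of the Hampel identifier (Davies & Gather, 1993). Their main result is Theorem 2, restated as Theorem 6 in their appendix. It says that the baseline and scale are uniformly consistent at a rate $e_n$, that the jumps are located exactly with probability tending to one, and that JSPI is within $O_p(s\,e_n)$ of its oracle when there are $s$ jumps.

Their proof is the only one we know. It introduces a jump-free copy of the data and removes the drift with a Lipschitz lemma for order statistics. It then treats sampling error and contamination by separate quantile inversions, and repeats both inversions for the MAD.

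Our proof needs no auxiliary sample, no Lipschitz lemma and no quantile inversion, because it never compares one sample median with another. It uses a single fact about medians: a bound obeyed by more than half of a list is obeyed by its median. Sampling error and contamination are charged once, in one count that serves both estimators.

Counting arguments for medians are classical, and we claim no novelty for the device. The closest instance we know is Loh & Tan (2015, Appendix B), who combine counts with Hoeffding's inequality to control the median and MAD of an independent sample; see also Serfling & Mazumder (2009). Treating contamination as a loss in quantile level goes back to Huber (1964), and Altschuler et al. (2018) give finite-sample bounds for both statistics under contamination. Deterministic bounds for contaminated medians appear in Du et al. (2018) and Iverson et al. (2026, Lemma B.1). None of these results is invoked below. Our contribution is to arrange the count so that it proves the rolling-window theorem directly, where the noise may be dependent and each residual has its own estimated center. The final thresholding and summation are as in Chauhan & Xu.

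Theorem 1 is the consistency result, and Corollary 1 gives explicit sufficient margins. Proposition 1 shows that the printed statement cannot be read without the conventions used in its proof. For completeness, Theorem 2 transfers consistency to the calibrated prediction.

## 2 Problem Setup

We fix the prediction time and omit it from the notation. There are $D_n$ channels, and $\mathcal J_P$ is the set of bid-price and ask-price channels. On the grid $u_i=i\Delta_n$ we observe

$$X_{i,j}=\mu_j(u_i)+G^\star_{i,j}+\xi_{i,j},\qquad 1\le i\le T_n,\quad j\in\mathcal J_P .$$

The three terms are the regular component, the jump and the noise, and all may depend on $n$. The oracle baseline and mask are

$$B^\star_{i,j}=\mu_j(u_i),\qquad Z^\star_{i,j}=\mathbf 1\{G^\star_{i,j}\ne0\}.$$

The windows and the interior indices are

$$\mathcal N(i)=\{k:|k-i|\le r_n,\ 1\le k\le T_n\},\qquad \mathcal I_n=\{r_n+1,\dots,T_n-r_n\}\neq\emptyset .$$

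Set

$$m_n=2r_n+1,\qquad h_n=m_n\Delta_n,\qquad \rho_n=\sqrt{\log(T_nD_n)/m_n}.$$

We work in the regime $r_n\to\infty$, $h_n\to0$ and $\rho_n\to0$. The last condition is needed for the rate to vanish, but Remark 3 shows that the rate statements remain valid without it.

## 3 The Calibration Method

We recall the construction of Chauhan & Xu. Its parameters are $\varepsilon>0$, $\tau_n>0$ and $\eta\ge0$.

**Step 1: Baseline and scale.**

$$B_{i,j}=\operatorname*{median}_{k\in\mathcal N(i)}X_{k,j},\qquad \widehat\sigma_{i,j}=1.4826\cdot\operatorname*{median}_{k\in\mathcal N(i)}|X_{k,j}-B_{k,j}|.$$

**Step 2: Jump mask.**

$$\widehat A_{i,j}=\frac{|X_{i,j}-B_{i,j}|}{\widehat\sigma_{i,j}+\varepsilon},\qquad \widehat Z_{i,j}=\mathbf 1\{\widehat A_{i,j}>\tau_n\}.$$

**Step 3: Aggregation.** With sums over $\mathcal I_n\times\mathcal J_P$, the index, its oracle and the number of jumps are

$$\widehat{\mathrm{JSPI}}=\sum\widehat Z_{i,j}(X_{i,j}-B_{i,j}),\qquad \mathrm{JSPI}^\star=\sum Z^\star_{i,j}(X_{i,j}-B^\star_{i,j}),\qquad s=\sum Z^\star_{i,j}.$$

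**Step 4: Tilting.** Given a base prediction $p$ on $\{-1,0,+1\}$, let $p_a(c)\propto p(c)e^{ac}$. The calibrated prediction is $p_a$ with $a=\eta\,\widehat{\mathrm{JSPI}}$.

## 4 Theoretical Results

This section states the consistency theorem, examines its conventions, and records its consequence for prediction. All proofs are in Appendix A.

### 4.1 Consistency of the JSPI estimator

The five assumptions are those of Chauhan & Xu. Maxima range over $\mathcal I_n\times\mathcal J_P$ unless stated otherwise.

**Assumption 1 (Smoothness).** *For some $L<\infty$ and $\alpha\in(0,1]$, every price channel satisfies $|\mu_j(u)-\mu_j(v)|\le L|u-v|^\alpha$.*

**Assumption 2 (Quantile regularity and concentration).** *The variables $\xi_{k,j}$, $k\in\mathcal N(i)$, share a distribution function $F_{i,j}$ with median zero. Let $q_{i,j}$ be the population median of their absolute value. For constants $f,\delta>0$, the noise has density at least $f$ on $[-\delta,\delta]$, and its absolute value has density at least $f$ on $[q_{i,j}-\delta,q_{i,j}+\delta]$. The empirical distribution functions $\widehat F_{i,j}$ of these variables satisfy*

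$$d_n:=\max_{i,j}\sup_x|\widehat F_{i,j}(x)-F_{i,j}(x)|=O_p(\rho_n).$$

**Assumption 3 (Sparse contamination).** *The largest jump fraction $\pi_n=\max_{i,j}m_n^{-1}\sum_{k\in\mathcal N(i)}Z^\star_{k,j}$ tends to zero (in probability, if it is random).*

**Assumption 4 (Bounded residuals).** *For some constant $C_X$, we have $\mathbb P(\max_{i,j}|X_{i,j}-B^\star_{i,j}|\le C_X)\to1$.*

**Assumption 5 (Separation).** *Write*

$$\sigma^\star_{i,j}=1.4826\,q_{i,j},\qquad A^\star_{i,j}=\frac{|X_{i,j}-B^\star_{i,j}|}{\sigma^\star_{i,j}+\varepsilon},\qquad e_n=h_n^\alpha+\pi_n+\rho_n .$$

*For a constant $M>0$, with probability tending to one, $A^\star_{i,j}>\tau_n+Me_n$ at every interior jump and $A^\star_{i,j}<\tau_n-Me_n$ at every other interior coordinate.*

We read these assumptions as the original proof does.

**Convention 1 (Boundary).** The scale at an interior index can involve baselines at boundary indices. Chauhan & Xu regard boundary effects as a matter of constants, and Step 2 of their proof applies the baseline bound at those indices. We therefore let Assumptions 2 and 4, including the maximum defining $d_n$, cover all $1\le i\le T_n$. The extension of Assumption 4 is used only in Remark 3.

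**Convention 2 (Margin).** The margin is meant to dominate the estimation error. Step 3 of the original proof takes $M>C_A$, where $C_Ae_n$ bounds $\max|\widehat A-A^\star|$ with probability tending to one. Accordingly, we call $M$ *admissible* if

$$\mathbb P\Big(\max_{i,j}|\widehat A_{i,j}-A^\star_{i,j}|\le Me_n\Big)\to1 .$$

Corollary 1 replaces this by conditions on the model alone.

Our bounds are expressed through

$$w_n=\frac{3(\pi_n+d_n)}{f},\qquad b_n=Lh_n^\alpha+w_n=O_p(e_n),\qquad K=\frac1\varepsilon+\frac{3C_X}{\varepsilon^2}.$$

**Theorem 1 (Rolling-window JSPI consistency).** *Let Assumptions 1–4 hold, with Convention 1.*

*(i) With probability tending to one, throughout $\mathcal I_n\times\mathcal J_P$,*

$$|B-B^\star|\le b_n,\qquad|\widehat\sigma-\sigma^\star|\le3b_n,\qquad|\widehat A-A^\star|\le Kb_n. \tag{1}$$

*All three errors are therefore uniformly $O_p(e_n)$. The first two bounds hold at every outcome with $w_n\le\delta$.*

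*(ii) If Assumption 5 also holds with an admissible $M$, then*

$$\mathbb P\big(\widehat Z=Z^\star\text{ on }\mathcal I_n\times\mathcal J_P\big)\to1,\qquad \big|\widehat{\mathrm{JSPI}}-\mathrm{JSPI}^\star\big|=O_p(s\,e_n).$$

*The last error is thus $o_p(1)$ when $s\,e_n\to0$, and $O_p(e_n)$ when $s=O(1)$.*

**Corollary 1 (Explicit margins).** *Under Assumptions 1–5 and Convention 1, whatever the value of $M$,*

$$\mathbb P\big(\widehat Z\ne Z^\star\text{ somewhere on }\mathcal I_n\times\mathcal J_P\big)\le\mathbb P(Kb_n>Me_n)+o(1). \tag{2}$$

*The conclusions of Theorem 1(ii) hold in each of the following cases.*

*(a) Assumption 5 holds for every $M>0$.*

*(b) $\mathbb P(d_n\le C\rho_n)\to1$ for some $C\ge1$, and $M\ge K\max\{L,3C/f\}$. If the noise is independent within each window, one can take $C=2$.*

**Remark 1 (Full-length boundary windows).** Suppose that each boundary baseline is computed from the nearest full window instead of a truncated one. The proof then involves only interior windows, and Theorem 1 holds without Convention 1.

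**Remark 2 (Unbounded jumps).** If $\tau_n\le\tau<\infty$, Corollary 1 holds without Assumption 4, with $K=(1+3\tau)/\varepsilon$. Indeed, a coordinate is flagged exactly when $|X-B|-\tau_n(\widehat\sigma+\varepsilon)$ is positive. By the first two bounds in (1), whose proof does not use Assumption 4, this quantity is within $(1+3\tau)b_n$ of $(\sigma^\star+\varepsilon)(A^\star-\tau_n)$. Under separation, the latter has the correct sign and magnitude greater than $\varepsilon Me_n$.

### 4.2 The role of the two conventions

**Proposition 1 (Neither convention can be dropped).**

*(a) There is a model satisfying Assumptions 1–4 and Convention 1 with the following property. For every fixed $M>0$, there are thresholds $\tau_n$ for which Assumption 5 holds but the probability of exact mask recovery does not tend to one.*

*(b) There is a model satisfying Assumptions 1–5 on the interior, for every $M>0$, in which $\max|\widehat\sigma-\sigma^\star|$ does not tend to zero in probability, although $e_n\to0$.*

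Part (a) also identifies a slip in the original proof. An $O_p(e_n)$ bound does not by itself supply a fixed constant $C_A$ that works with probability tending to one. The two cases of Corollary 1 are two ways to repair that step.

### 4.3 Convergence of the calibrated prediction

The next statement combines Theorems 1 and 3 of Chauhan & Xu. Its total variation bound is a case of the comparison with the Hilbert projective metric in Cohen & Fausti (2023, Theorem 5.1).

**Theorem 2 (Stability of the tilt).** *For all real $a,a'$,*

$$d_{\rm TV}(p_a,p_{a'})\le\tanh\frac{|a-a'|}{2},\qquad D_{\rm KL}(p_a\,\|\,p_{a'})\le\frac{(a-a')^2}{2}.$$

*Under Theorem 1(ii), the calibrated and oracle-calibrated predictions therefore differ by $O_p(\eta s e_n)$ in total variation and by $O_p(\eta^2s^2e_n^2)$ in either KL divergence.*

## 5 Conclusion and Future Directions

The consistency of JSPI reduces to four majorities in each window. The argument is pathwise, and dependence in the noise enters only through $d_n$. A tail bound for $d_n$ under a given dependence model therefore yields finite-sample bounds for the baseline and scale. We have not optimized the constants, and determining the smallest sufficient margin for a given noise law is a natural next question.

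## References

Jason Altschuler, Victor-Emmanuel Brunel, and Alan Malek. Best arm identification for contaminated bandits. arXiv:1802.09514, 2018.

Jatin Chauhan and Fred Xu. A theoretical jump spike pressure framework for high-frequency prediction calibration. Preprint.

Samuel N. Cohen and Eliana Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.

Laurie Davies and Ursula Gather. The identification of multiple outliers. *Journal of the American Statistical Association*, 88:782–792, 1993.

Simon S. Du, Yining Wang, Sivaraman Balakrishnan, Pradeep Ravikumar, and Aarti Singh. Robust nonparametric regression under Huber's $\epsilon$-contamination model. arXiv:1805.10406, 2018.

Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35:73–101, 1964.

Valentio Iverson, Gautam Kamath, Argyris Mouzakis, and Adam Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

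Po-Ling Loh and Xin Lu Tan. High-dimensional robust precision matrix estimation: Cellwise corruption under $\epsilon$-contamination. arXiv:1509.07229, 2015.

Pascal Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*, 18:1269–1283, 1990.

Robert Serfling and Satyaki Mazumder. Exponential probability inequality and convergence results for the median absolute deviation and its modifications. *Statistics & Probability Letters*, 79:1767–1773, 2009.

## A Detailed Theoretical Results

Section A.1 contains the whole proof of the main theorem and uses nothing from the later sections.

### A.1 Main consistency result

If more than half of the entries of a list are at most $x$, then so is its median, and likewise with "at least". For lists of even length this holds for any choice of median between the two middle entries.

*Proof of Theorem 1.* By Assumptions 2 and 3, $\mathbb P(w_n\le\delta)\to1$. Fix an outcome with $w_n\le\delta$. We treat one channel at a time and drop the index $j$.

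**Step 1: Four majorities.** For any $1\le i\le T_n$, consider the following conditions on $k\in\mathcal N(i)$:

$$\xi_k\le w_n,\qquad \xi_k\ge-w_n,\qquad |\xi_k|\le q_i+w_n,\qquad |\xi_k|\ge q_i-w_n. \tag{3}$$

By the density bounds, each describes a set of $F_i$-measure at least $\frac12+fw_n$. Each set is an interval or the complement of one, so its frequency in the window is within $2d_n$ of its measure. Jumps occupy a fraction at most $2\pi_n$ of the window, since every window is contained in an interior window less than twice as long. Hence, for each condition separately, the indices that satisfy it and carry no jump make up a fraction at least

$$\tfrac12+fw_n-2d_n-2\pi_n=\tfrac12+d_n+\pi_n>\tfrac12$$

of the window. Here $d_n>0$ because $\widehat F_i$ is a step function and $F_i$ is not.

**Step 2: Baseline and scale.** At a jump-free $k\in\mathcal N(i)$, the number $X_k-B^\star_i$ is within $Lh_n^\alpha$ of $\xi_k$. The first two majorities therefore give

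$$|B_i-B_i^\star|\le w_n+Lh_n^\alpha=b_n\qquad\text{for every }i.$$

Consequently, at a jump-free $k$, the number $|X_k-B_k|=|\xi_k+B_k^\star-B_k|$ is within $b_n$ of $|\xi_k|$. The last two majorities give

$$|\widehat\sigma_i-\sigma_i^\star|\le1.4826\,(w_n+b_n)\le3b_n .$$

**Step 3: Mask and index.** By the definitions of $\widehat A$ and $A^\star$,

$$(\widehat\sigma_i+\varepsilon)(\widehat A_i-A_i^\star)=|X_i-B_i|-|X_i-B_i^\star|-A_i^\star(\widehat\sigma_i-\sigma_i^\star).$$

On the event of Assumption 4 we have $A^\star_i\le C_X/\varepsilon$, so the right side has magnitude at most $(1+3C_X/\varepsilon)b_n$. Dividing by $\widehat\sigma_i+\varepsilon\ge\varepsilon$ completes (1).

When separation holds and $\max|\widehat A-A^\star|\le Me_n$, the scores $\widehat A$ and $A^\star$ lie on the same side of $\tau_n$, so $\widehat Z=Z^\star$. Under the hypotheses of (ii) this occurs with probability tending to one, and then

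$$\big|\widehat{\mathrm{JSPI}}-\mathrm{JSPI}^\star\big|=\Big|\sum Z^\star_{i,j}(B^\star_{i,j}-B_{i,j})\Big|\le s\,b_n=O_p(s\,e_n).\qquad\square$$

### A.2 Explicit margins and non-vanishing rates

*Proof of Corollary 1.* By Step 3, the mask is exact whenever (1), separation and $Kb_n\le Me_n$ all hold. This gives (2). In case (a), let $n\to\infty$ and then $M\to\infty$ in (2), using $b_n=O_p(e_n)$. In case (b), $d_n\le C\rho_n$ implies $b_n\le\max\{L,3C/f\}e_n$, so the right side of (2) tends to zero. In both cases the last display of Step 3 gives the rate for JSPI.

For independent noise we use the Dvoretzky–Kiefer–Wolfowitz inequality, as Chauhan & Xu do. For $N$ independent observations with distribution function $F$ and any $z>0$, it states that $\mathbb P(\sup|\widehat F-F|>z)\le2e^{-2Nz^2}$ (Massart, 1990). There are at most $T_nD_n$ windows, each with $N>m_n/2$, so

$$\mathbb P(d_n>2\rho_n)\le2(T_nD_n)^{-3}\to0. \tag{4}$$

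$\square$

**Remark 3 (Removing $\rho_n\to0$).** Steps 2 and 3 work with any nonnegative number in place of $w_n$ for which the four majorities hold. We check that $C_X$ is such a number with probability tending to one.

Let $\Omega_n$ be the event of Assumption 4. On $\Omega_n$, every jump-free index has $|\xi_k|\le C_X$. Taking the expected frequency of $\{|\xi_k|>C_X\}$ in a window gives

$$\mathbb P(|\xi_k|>C_X)\le2\,\mathbb E\pi_n+\mathbb P(\Omega_n^c)\to0,$$

uniformly over windows and channels. Hence all $q_{i,j}\le C_X$ for large $n$. On $\Omega_n\cap\{\pi_n<1/4\}$, the jump-free indices then form a majority of every window and satisfy all of (3) with $C_X$ in place of $w_n$.

Now use $w_n$ when $w_n\le\delta$, and use $C_X\le(C_X/\delta)w_n$ otherwise. Then (1) holds with probability tending to one once $b_n$ is multiplied by $\max\{1,C_X/\delta\}$. All the rates and part (ii) are unchanged.

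### A.3 Counterexamples

*Proof of Proposition 1.* We drop the subscript from $m_n$, $r_n$ and $\rho_n$. Both models have one channel, $T_n=3m$, $\Delta_n=m^{-2}$, $\alpha=1$, $\mu=0$ and no jumps. Thus $e_n\sim\rho\to0$. In both, the noise is stationary and each $\xi_k$ is uniform on $[-1,1]$. So $q=1/2$, and we may take $f=\delta=1/2$ and $C_X=1$.

**(a) The margin.** Let $V$ be standard normal, and let $\theta$ be $V\rho$ clipped to $[-\frac12,\frac12]$. Given $V$, draw the $\xi_k$ independently with density $(1+\theta\operatorname{sgn}x)/2$ on $[-1,1]$. The marginal law is uniform by symmetry. The conditional distribution function is within $|\theta|/2$ of the uniform one, so (4), applied conditionally, gives $d_n=O_p(\rho)$. Put $S=\sigma^\star+\varepsilon$ and $\tau_n=1/S+2Me_n$. Assumption 5 holds because $A^\star\le1/S$.

Condition on $V=v>0$ and take $n$ large. The conditional median is $\beta=\theta/(1+\theta)\sim v\rho$, and

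$$\mathbb P(|\xi_k-\beta|\le x\mid V=v)=x+\theta\beta\qquad(\beta\le x\le1-\beta).$$

Conditionally, the data therefore follow the model with constant regular component $\beta$ and independent noise $\xi_k-\beta$. This model has $L=0$, $f=\delta=1/4$ and population scale at most $\sigma^\star$. By Theorem 1(i) and (4), with conditional probability tending to one,

$$B_i\ge\beta-24\rho,\qquad\widehat\sigma_i\le\sigma^\star+72\rho\qquad(i\in\mathcal I_n).$$

Since $m\rho\to\infty$, with conditional probability tending to one some interior index has $\xi_i\le-1+\rho$. At that index,

$$\widehat A_i\ge\frac{1+\beta-25\rho}{S+72\rho}=\frac1S+\frac{v-25-72/S+o(1)}{S}\,\rho .$$

This exceeds $\tau_n$ for large $n$ whenever $v>v_0:=25+72/S+2MS$. By Fatou's lemma, the probability of a false detection has lower limit at least $\mathbb P(V>v_0)>0$.

**(b) The boundary.** Let $U$ be uniform on $[0,1)$, and set $\xi_k=2\operatorname{frac}(U+k/m)-1$. An interior window has one value in each of the $m$ equal subintervals of $[-1,1)$. Its empirical distribution function is thus within $1/m$ of the uniform one, and its median is within $1/m$ of zero. With $\tau_n=1+1/\varepsilon$, Assumptions 1–5 hold on the interior for every $M$.

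On the event $\{U<0.01\}$, we have $\xi_k=2U+2k/m-1$ for $k\le0.99m$. Consider two ranges of indices.

- For $0.1m\le k\le0.48m$, the window is $\{1,\dots,k+r\}$. So $B_k$ is within $1/m$ of $2U+(k+r+1)/m-1$, and $|X_k-B_k|\le0.4+2/m$.
- For $0.5m<k\le0.68m$, the window is interior and $0\le\xi_k\le0.38$. So $|X_k-B_k|\le0.38+1/m$.

These ranges contain at least $0.56m-2$ indices of $\mathcal N(r+1)=\{1,\dots,m\}$, which is a majority for large $m$. With probability at least $0.01$, therefore,

$$\widehat\sigma_{r+1}\le1.4826\,(0.4+2/m),\qquad\text{whereas}\qquad\sigma^\star_{r+1}=1.4826\cdot0.5 .\qquad\square$$

### A.4 Stability of the tilt

*Proof of Theorem 2.* Put $\lambda=|a-a'|$. Take a set $E$ of classes with $x=p_a(E)>y=p_{a'}(E)$, and let $u=\sqrt{x(1-y)}$ and $v=\sqrt{y(1-x)}$. Summing the inequality

$$p_a(c)\,p_{a'}(c')\le e^{2\lambda}\,p_{a'}(c)\,p_a(c')$$

over $c\in E$ and $c'\notin E$ gives $u\le e^\lambda v$. By Cauchy–Schwarz, $u+v\le1$. Hence

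$$x-y=u^2-v^2\le\frac{u-v}{u+v}\le\frac{e^\lambda-1}{e^\lambda+1}=\tanh\frac\lambda2 .$$

For the divergence, let $\Lambda(a)=\log\sum_cp(c)e^{ac}$. Then $\Lambda''(a)$ is the variance of the class label under $p_a$, so it is at most one. As in Chauhan & Xu, Taylor's theorem gives

$$D_{\rm KL}(p_a\,\|\,p_{a'})=\Lambda(a')-\Lambda(a)-\Lambda'(a)(a'-a)\le\lambda^2/2 .$$

The stated rates follow on taking $a=\eta\,\widehat{\mathrm{JSPI}}$ and $a'=\eta\,\mathrm{JSPI}^\star$, in either order. $\square$
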